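# Koebe's one-quarter theorem bounds the information of long homogeneous linear feedforward chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary multivariate information $I_N$ of $N$ linearly coupled Ornstein–Uhlenbeck units with equal relaxation rates and independent noises of equal strength. Nicoletti's thesis states, without a general proof, a strong-coupling limit for the nearest-neighbor feedforward chain, which amounts to $N^2/2$ bits to leading order. We prove this formula and then determine how much longer links can add.

For every feedforward chain whose couplings are bounded, independent of $N$, and depend only on distance, $I_N/N^2$ converges to $\frac12\log(r/d)$. Here $r$ and $d$ are the conformal radius and the boundary distance of a plane domain defined by the couplings. Koebe's theorem places the limit strictly below $\log 2$. This constant is optimal, even for nonnegative couplings, so within this class the coefficient of the thesis can be improved by any factor below two and by no more. With links of length at most $R$, the best coefficient falls short of $\log 2$ by $(1+o(1))\,\pi^2/(4\log R)$ as $R\to\infty$. These coefficients are unchanged by a hidden environment that moves the diffusion coefficient between two positive constants, at any speed.

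---

Feedforward structures appear in signaling cascades and neural circuits, where they amplify signals and store their history [1, 2]. They amplify noise as well, and units that receive the same amplified noise become dependent. For continuous variables, no counting argument limits how strong this dependence can be.

Nicoletti and Busiello used mutual information to separate the dependence due to interactions from that due to a hidden environment [3]. Later developments have concentrated on pairs of variables [4, 5]. The last section of Nicoletti's thesis [6, Sec. C.4] considers instead a one-way chain of $N$ units. It finds that the information stays finite when the most upstream coupling diverges, and proposes the limit

$$
I_N\longrightarrow \frac12\sum_{k=1}^{N-1}\log\binom{2k}{k}=\frac{\log 2}{2}\,N^2+O(N\log N). \tag{1}
$$

The binomial formula is checked there for small $N$ and left unproved in general. It also raises an extremal question. What fixes the constant $\frac12\log2$, and can a chain with other links do better?

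The entries of the covariance matrix of such networks are known from trek rules [7, 8]. The information depends on its determinant, however, and in an amplifying chain this involves large cancellations. Quadratic growth has been found for a different quantity, the entanglement entropy of a nonreciprocal bosonic chain [9]. We know of no earlier formula or sharp bound for the multivariate information of chains with arbitrary range.

In this work, we first prove Eq. (1) and find the supremum of the information on every fixed graph, Eq. (6). We then turn to our main subject, homogeneous feedforward chains with bounded couplings. We compute their growth coefficient, Eq. (13), its supremum, Eq. (16), and the loss caused by a finite range, Eq. (19). Our method rests on the classical principle, going back to Faber and Szegő, that conformal maps govern the norms of extremal monic polynomials [10, 11]. The results from function theory that we quote are stated in the Appendix.

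## 1. General formalism

Following [6], we consider units $x=(x_0,\dots,x_{N-1})$ obeying

$$
\dot x=-Ax+\sqrt2\,\xi, \tag{2}
$$

where the $\xi_k$ are independent standard white noises. The real matrix $A$ has unit diagonal and eigenvalues with positive real part, and $-A_{kj}$ is the coupling from $j$ to $k$. The stationary law is a centered Gaussian with covariance

$$
\Sigma=2\int_0^\infty e^{-tA}e^{-tA^T}dt,\qquad A\Sigma+\Sigma A^T=2\cdot\mathbf 1. \tag{3}
$$

Define

$$
s_k^2=\operatorname{Var}(x_k),\qquad \sigma_k^2=\min_{p}\operatorname{Var}\Big(x_k+\sum_{j<k}p_jx_j\Big).
$$

Since $\det\Sigma=\prod_k\sigma_k^2$, the multivariate information, or total correlation, is

$$
I_N=\sum_k H(x_k)-H(x)=\frac12\log\frac{\prod_k\Sigma_{kk}}{\det\Sigma}=\sum_{k=0}^{N-1}\log\frac{s_k}{\sigma_k}. \tag{4}
$$

Here $H$ is differential entropy, and logarithms are natural. The $k$-th term is the mutual information between $x_k$ and the preceding units. We label chains starting from their source, which reverses the convention of [6].

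## 2. Nearest-neighbor chains and trees

Consider an *in-forest*: a directed acyclic graph in which every unit has at most one outgoing link. Its couplings are arbitrary real numbers. Let the labels increase along links, and let $h_k$ be the length of the longest path ending at $k$.

If $j$ reaches $k$ by a path of length $m\ge0$, that path is unique, and

$$
(e^{-tA})_{kj}=G_{kj}\,e^{-t}\,\frac{t^m}{m!},
$$

where $G_{kj}$ is the product of its couplings. Any unit $l<k$ reached by $j$ lies earlier on the same path. Its response to the noise $\xi_j$ is therefore $e^{-t}$ times a polynomial of degree less than $m$.

The Laguerre polynomials $L_m(2t)$ are orthonormal for $2e^{-2t}dt$ and have leading term $(-2t)^m/m!$. Hence

$$
2\int_0^\infty e^{-2t}\Big(\frac{t^m}{m!}\Big)^2dt=4^{-m}\binom{2m}{m},\qquad 
\min_{\deg p<m}2\int_0^\infty e^{-2t}\Big(\frac{t^m}{m!}+p(t)\Big)^2dt=4^{-m}. \tag{5}
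$$

Summing over the independent noises that reach $k$, with $m=m(j,k)\le h_k$, gives

$$
s_k^2=\sum_jG_{kj}^2\,4^{-m}\binom{2m}{m},\qquad \sigma_k^2\ge\sum_jG_{kj}^2\,4^{-m}.
$$

Thus $s_k^2/\sigma_k^2\le\binom{2h_k}{h_k}$ for all couplings.

Now take a chain with nonzero couplings $J_k$ from $k-1$ to $k$, and let $J_1\to\infty$ with the others fixed. In the variables $x_k/(J_1\cdots J_k)$, every noise except $\xi_0$ is multiplied by a vanishing factor. Their covariance converges to the Gram matrix of the functions $t^k/k!$ for the measure $2e^{-2t}dt$, which is nonsingular. Rescaling does not change Eq. (4), so Eq. (5) gives $s_k^2/\sigma_k^2\to\binom{2k}{k}$. This proves Eq. (1).

In a general in-forest, keep for each unit with $h_k>0$ one incoming link from a unit of height $h_k-1$, and set all other couplings to zero. We obtain disjoint chains in which unit $k$ occupies position $h_k$. All the upper bounds can therefore be approached at once.

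Every other graph contains a fork or a directed cycle. Set the couplings outside it to zero.

- In a fork $j\to k$, $j\to l$ with both couplings equal to $g$, the difference $x_k-x_l$ has variance $2$, while $x_k$ and $x_l$ have variance $1+g^2/2$. So $I_N\to\infty$ as $g\to\infty$.
- On a cycle of length $\ell\ge2$ with all couplings equal to $g\uparrow1$, the covariance has eigenvalues $[1-g\cos(2\pi j/\ell)]^{-1}$. Its determinant is $O((1-g)^{-1})$, while each of the $\ell$ variances is at least $[\ell(1-g)]^{-1}$. Again $I_N\to\infty$.

Taking the supremum over all stable couplings supported on a given graph, we have shown that

$$
\boxed{\ \sup I_N=\frac12\sum_k\log\binom{2h_k}{h_k}\ \text{ for an in-forest},\qquad \sup I_N=\infty\ \text{ otherwise}.\ } \tag{6}
$$

In particular, no choice of nearest-neighbor feedforward couplings improves on Eq. (1). Longer links create forks, so one might expect them to remove every bound. For homogeneous couplings, we will see that a bound returns as $N\to\infty$.

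## 3. Information in homogeneous feedforward chains

Fix a real sequence $g_1,g_2,\dots$ with $B=\sup_j|g_j|<\infty$, and consider

$$
\dot x_k=-x_k+\sum_{j=1}^{k}g_j\,x_{k-j}+\sqrt2\,\xi_k,\qquad k=0,1,2,\dots \tag{7}
$$

The first $N$ units form a closed, stable system, so $s_k$ and $\sigma_k$ do not depend on $N$. We encode the couplings in the symbol

$$
a(z)=1-\sum_{j\ge1}g_jz^j,
$$

which is holomorphic in the unit disk $\mathbb D$.

Let $\Omega$ be the connected component of $\{z\in\mathbb D:\operatorname{Re}a(z)>0\}$ containing $0$. By the minimum principle, $\operatorname{Re}a>0$ inside every Jordan curve in $\Omega$, so $\Omega$ is simply connected. Let $\varphi:\Omega\to\mathbb D$ be its Riemann map, with $\varphi(0)=0$ and $\varphi'(0)>0$. It has real Taylor coefficients, because $\Omega$ is symmetric about the real axis. The two relevant lengths are the boundary distance and the conformal radius,

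$$
d=\operatorname{dist}(0,\partial\Omega),\qquad r=1/\varphi'(0).
$$

We will show that $d$ controls the variances and $r$ controls the conditional variances.

Write $e^{-ta(z)}=\sum_ku_k(t)z^k$, with $u_k=0$ for $k<0$, so that $(e^{-tA})_{km}=u_{k-m}(t)$. For a real polynomial $P(w)=\sum_jp_jw^j$, define

$$
\|P\|^2=\operatorname{Var}\Big(\sum_jp_jx_j\Big)=2\sum_{m\ge0}\int_0^\infty\Big(\sum_jp_j\,u_{j-m}(t)\Big)^2dt. \tag{8}
$$

Then $s_k=\|w^k\|$, and $\sigma_k$ is the least norm of a monic polynomial of degree $k$.

### 3.1 Upper bounds on the fluctuations

The Lyapunov equation in Eq. (3), read as an identity of power series, gives

$$
K(z,w):=\sum_{j,k}\Sigma_{jk}z^jw^k=\frac{2}{(1-zw)\,[a(z)+a(w)]}. \tag{9}
$$

The right-hand side is holomorphic on $\Omega\times\Omega$.

Suppose that $f$ is holomorphic on $\Omega\setminus\{0\}$ and $f(z)=P(1/z)+O(z)$ near $0$. For a smooth Jordan curve $\mathcal C\subset\Omega$ around $0$, the residue theorem gives

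$$
\|P\|^2=\frac1{(2\pi i)^2}\oint_{\mathcal C}\oint_{\mathcal C}f(z)f(w)K(z,w)\,\frac{dz\,dw}{zw}\le C_{\mathcal C}\max_{\mathcal C}|f|^2,
$$

where $C_{\mathcal C}$ does not depend on $f$.

Fix $\rho\in(0,1)$. Taking $f=z^{-k}$ on $|z|=\rho d$ yields $s_k=O((\rho d)^{-k})$. Taking $f=(r\varphi)^{-k}$ on $|\varphi|=\rho$ yields $\sigma_k=O((\rho r)^{-k})$, since the corresponding $P$ is real and monic of degree $k$. Letting $\rho\uparrow1$, we obtain

$$
\limsup_k s_k^{1/k}\le\frac1d,\qquad \limsup_k\sigma_k^{1/k}\le\frac1r. \tag{10}
$$

### 3.2 Matching lower bounds

For $\varepsilon>0$, let $\Omega_\varepsilon$ be the component of $\{z\in\mathbb D:\operatorname{Re}a>-\varepsilon\}$ containing $0$. It is simply connected, and we define $\varphi_\varepsilon,d_\varepsilon,r_\varepsilon$ as before. We claim that every real $P$ of degree $k$ satisfies

$$
\max_{z_0\in\partial\Omega_\varepsilon}|P(1/z_0)|\le C_\varepsilon\,(k+1)^{3/2}\,\|P\|, \tag{11}
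$$

with $C_\varepsilon$ depending only on $\varepsilon$ and $B$.

Suppose first that $|z_0|>1-1/(k+2)$, so that $|z_0|^{-k}\le e$. The matrix $A$ of the first $k+1$ units has operator norm at most $1+kB$. Thus $|e^{-tA^T}p|\ge e^{-t(1+kB)}|p|$, and Eq. (3) gives $\|P\|^2\ge|p|^2/(1+kB)$. Therefore

$$
|P(1/z_0)|\le e\sqrt{(k+1)(1+kB)}\;\|P\|.
$$

Suppose instead that $|z_0|\le1-1/(k+2)$. Then $\lambda=-a(z_0)$ has real part $\varepsilon$. Factor

$$
a(z)+\lambda=\Big(1-\frac z{z_0}\Big)\sum_{m\ge0}q_mz^m,\qquad q_m=\sum_{n>m}g_nz_0^{\,n-m},
$$

so that $|q_m|\le B(k+1)$. The Laplace transform of $u_j$ at $\lambda$ is the $j$-th Taylor coefficient of $1/(a+\lambda)$. Comparing coefficients in the factorization gives

$$
P(1/z_0)=\sum_{m=0}^{k}q_m\int_0^\infty e^{-\lambda t}\sum_jp_j\,u_{j-m}(t)\,dt.
$$

By Cauchy–Schwarz and Eq. (8), its modulus is at most $B(k+1)^{3/2}\|P\|/(2\sqrt\varepsilon)$. This proves Eq. (11).

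For $P=w^k$, the left side of Eq. (11) equals $d_\varepsilon^{-k}$. For any monic $P$ of degree $k$, the function $\varphi_\varepsilon(z)^kP(1/z)$ is holomorphic on $\Omega_\varepsilon$ and equals $r_\varepsilon^{-k}$ at $0$. By the maximum principle, the left side of Eq. (11) is then at least $r_\varepsilon^{-k}$. Consequently,

$$
\liminf_k s_k^{1/k}\ge\frac1{d_\varepsilon},\qquad \liminf_k\sigma_k^{1/k}\ge\frac1{r_\varepsilon}. \tag{12}
$$

It remains to let $\varepsilon\downarrow0$. The radii $r_\varepsilon$ decrease to some $r_*\ge r$. By Montel's theorem, a subsequence of the maps $\varphi_\varepsilon^{-1}$ converges to a holomorphic $\psi:\mathbb D\to\mathbb D$ with $\psi(0)=0$ and $\psi'(0)=r_*$. The harmonic function $\operatorname{Re}(a\circ\psi)$ is nonnegative and equals $1$ at $0$, so it is positive. Hence $\psi(\mathbb D)\subset\Omega$, and the Schwarz lemma gives $r_*\le r$.

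The same argument, applied to the maps $\zeta\mapsto d_\varepsilon\zeta$, shows that $\Omega$ contains the disk of radius $\lim d_\varepsilon$. Thus $d_\varepsilon\to d$.

Equations (10) and (12) now give $s_k^{1/k}\to1/d$ and $\sigma_k^{1/k}\to1/r$. The $k$-th term of Eq. (4) is $k\log(r/d)+o(k)$. Hence, for every chain (7) with fixed bounded couplings,

$$
\boxed{\ c:=\lim_{N\to\infty}\frac{I_N}{N^2}=\frac12\log\frac rd.\ } \tag{13}
$$

The ratio $r/d$ is invariant under dilations. Thus the size of $\Omega$ sets the amplification along the chain, whereas the information coefficient depends only on the shape of $\Omega$ as seen from the origin.

### 3.3 Uniform nearest-neighbor couplings

The simplest case allows an independent check. Take $g_1=g=1/\cos\theta$ with $0<\theta<\pi/2$, and no other links. Then $\Omega=\{|z|<1,\ \operatorname{Re}z<\cos\theta\}$. The map $(1-ze^{-i\theta})/(1-ze^{i\theta})$ sends it onto the sector $-\theta<\arg w<\pi-2\theta$. Opening this sector to a half-plane gives

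$$
d=\cos\theta,\qquad r=\frac{\pi-\theta}{\pi\sin\theta}\,\sin\frac{\pi\theta}{\pi-\theta}.
$$

As $g\to\infty$, we find $r/d\to2$, which is the coefficient in Eq. (1).

Here the determinant also has an exact expression. Put $\beta=g^2/4$, and let $\omega$ solve $\beta(1-\omega)^2=-\omega$. Behrend, Di Francesco and Zinn-Justin proved [12, Prop. 1] that

$$
\sum_M\beta^{\operatorname{inv}M}=\det_{0\le i,j<N}\Big[(1-\omega)\delta_{ij}+\omega\beta^i\binom{i+j}{i}\Big],
$$

where $M$ runs over the $N\times N$ alternating sign matrices and $\operatorname{inv}M=\sum_{i<i',\,j'<j}M_{ij}M_{i'j'}$. The entries on the right have generating function

$$
\frac{[1-(1-\omega)\beta u]\,[1-(1-\omega)v]}{(1-uv)(1-\beta u-v)}.
$$

The two factors in the numerator act as unit triangular matrices and do not affect the determinant. The substitution $u=2z/g$, $v=gw/2$ is a diagonal similarity and turns the remaining factor into Eq. (9). Therefore $\det\Sigma=\sum_M\beta^{\operatorname{inv}M}$.

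At $g=2$, the covariance determinants are thus $1,2,7,42,429,\dots$, the numbers of alternating sign matrices. They grow as $(3\sqrt3/4)^{N^2+o(N^2)}$, in agreement with our value $r=4/(3\sqrt3)$. In this special case, the determinant asymptotics amount to the known free energy of the six-vertex model with domain-wall boundaries [13].

## 4. The maximal information of homogeneous chains

### 4.1 A universal bound and chains that approach it

Koebe's theorem (A1) states that $r\le4d$, with equality only for a slit plane. Our domain is bounded, so every chain (7) with bounded couplings has

$$
c<\log2. \tag{14}
$$

To construct chains that approach this bound, write $r(F)$ for the conformal radius at $0$ of the interior of a set $F$. Let $F$ be a closed Jordan domain with $0$ in its interior. Suppose that a real polynomial $Q$ satisfies $\operatorname{Re}Q>0$ on $F$ and $Q(1)=0$. Choose $L>1$ such that $F/L\subset\mathbb D$, and take the chain with symbol $a(z)=Q(Lz)/Q(0)$. Its links have length at most $\deg Q$. Since $F/L\subset\Omega$ and $1/L\notin\Omega$,

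$$
r/d\ge r(F). \tag{15}
$$

Links of length two already improve on Eq. (1). Take $Q=1-\zeta^2$ with $\zeta=(3+z)/4$. The function $\chi=\zeta/\sqrt{2-\zeta^2}$ maps $\{\operatorname{Re}Q>0\}$ conformally onto $\mathbb D$. The conformal radius of this region at $z=0$ is

$$
\frac{1-\chi^2}{d\chi/dz}\bigg|_{z=0}=\frac{7\sqrt{23}}{16}>2.09.
$$

Exhausting the region by Jordan domains in Eq. (15) shows that the couplings $g_1=6L/7$, $g_2=L^2/7$ give $c>\frac12\log 2.09$ for large $L$.

To approach $\log2$, we use the Koebe function

$$
\kappa(\zeta)=\frac{4\zeta}{(1+\zeta)^2},
$$

which maps $\mathbb D$ conformally onto $\mathbb C\setminus[1,\infty)$. For $\delta>0$, the Jordan domain $F_\delta=\kappa(\{|\zeta|\le e^{-\delta}\})$ has $r(F_\delta)=4e^{-\delta}$.

As $\alpha\downarrow0$, the entire functions $\sum_{j\ge1}z^j/\Gamma(1+\alpha j)$ remain bounded on $F_\delta$, by (A2). Their values at $1$ diverge, because the terms are positive and each tends to $1$. For small $\alpha$, a sufficiently long Taylor section $T$ therefore satisfies $\max_{F_\delta}|T|<T(1)$.

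Apply Eq. (15) with $Q=T(1)-T$. The resulting couplings are

$$
g_j=\frac{L^j}{T(1)\,\Gamma(1+\alpha j)},\qquad 1\le j\le\deg T,
$$

and they give $c\ge\log2-\delta/2$. Together with Eq. (14), this proves that, over all chains (7) with bounded couplings,

$$
\boxed{\ \sup c=\log 2.\ } \tag{16}
$$

The supremum is never attained, and it is approached by chains with finitely many nonzero couplings, all positive.

The factor of two between Eqs. (1) and (16) has a geometric meaning. For a half-plane $r/d=2$, and unit $k$ shares about $k$ bits with its predecessors. For a slit plane $r/d=4$, and it shares about $2k$ bits.

### 4.2 The cost of a finite range

Let $c_R$ be the supremum of $c$ over real couplings with $g_j=0$ for $j>R$. For a closed Jordan domain $F$, let $\Phi$ map its exterior conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Both bounds on $c_R$ will follow from estimates of $\Phi$.

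We begin with the construction. For $R\ge4$, set

$$
\gamma=\frac{\log R}{R},\qquad \delta=\frac{\pi^2}{2\log(1/\gamma)},\qquad F=F_\delta.
$$

The rational function $\kappa$ has degree two and satisfies $\kappa(\zeta)=\kappa(1/\zeta)$. Hence $u\mapsto\kappa(e^{iu})$ maps the strip $|\operatorname{Im}u|<\delta$ into the exterior of $F_\delta$, sending $0$ to $1$ and $\pi$ to $\infty$. So $1/\Phi(\kappa(e^{iu}))$ maps the strip into $\mathbb D$ and vanishes at $\pi$. The Riemann map of the strip is $\tanh[\pi(u-\pi)/(4\delta)]$, and the Schwarz lemma gives

$$
\log|\Phi(1)|\ge\log\coth\frac{\pi^2}{4\delta}\ge2e^{-\pi^2/(2\delta)}=2\gamma.
$$

Let $T$ be the Faber polynomial of degree $R$ of $F_\delta$, which is real by symmetry. Wherever $|\Phi|\ge e^\gamma$, (A3) and Cauchy–Schwarz give

$$
|T-\Phi^R|\le\Big(R\sum_{m\ge1}\frac{e^{-2\gamma m}}{m}\Big)^{1/2}\le\sqrt{\frac R{2\gamma}}\le R.
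$$

Since $e^{R\gamma}=R$, the maximum principle inside the curve $|\Phi|=e^\gamma$ yields

$$
\max_{F_\delta}|T|\le2R<R^2-R\le|T(1)|.
$$

We may thus apply Eq. (15) with $Q=1-T/T(1)$, obtaining

$$
\log2-c_R\le\frac\delta2=\frac{\pi^2}{4\log(R/\log R)}. \tag{17}
$$

For the converse, take any symbol of degree at most $R$, and fix $0<\eta\le1$. Suppose that $d<1$. Then there is a point $z_0\in\partial\Omega$ with $|z_0|=d$ and $\operatorname{Re}a(z_0)=0$.

This time let $F=\{|\varphi|\le e^{-\eta}\}$, so that $r(F)=re^{-\eta}$. The function $a\circ\varphi^{-1}$ has positive real part and equals $1$ at $0$. By the Schwarz lemma,

$$
|a-\coth\eta|\le\frac1{\sinh\eta}\quad\text{on }F.
$$

The polynomial $S=\cosh\eta-a\sinh\eta$ therefore has modulus at most $1$ on $F$, and at least $\cosh\eta$ at $z_0$. Applying the maximum principle to $S/\Phi^R$ outside $F$ gives

$$
\log|\Phi(z_0)|\ge\frac{\log\cosh\eta}{R}\ge\frac{\eta^2}{4R}=:\gamma'.
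$$

Let $\Lambda$ be the preimage under $\Phi$ of the radial ray from $\Phi(z_0)$ to infinity. The domain $W=\mathbb C\setminus\Lambda$ is simply connected and omits $z_0$, so $r(W)\le4d$ by (A1). Up to a rotation, $1/\Phi$ maps $W\setminus F$ onto the slit disk $\mathbb D\setminus[0,|\Phi(z_0)|^{-1}]$. By (A4), its modulus is at least

$$
\mu(e^{-\gamma'})=\frac{\pi^2}{4\,\mu\big(\sqrt{1-e^{-2\gamma'}}\big)}\ge\frac{\pi^2}{2\log(16/\gamma')},
$$

where we used $1-e^{-2\gamma'}\ge\gamma'$ for $\gamma'\le1/4$. Grötzsch's inequality in (A4) now reads

$$
\log(4d)\ge\log r-\eta+\frac{\pi^2}{2\log(64R/\eta^2)}.
$$

If $d=1$, then $r=1$, and this inequality still holds because $\log4>\pi^2/(2\log64)$. In all cases, therefore,

$$
\log2-c_R\ge\frac{\pi^2}{4\log(64R/\eta^2)}-\frac\eta2. \tag{18}
$$

Choosing $\eta=(\log R)^{-2}$ makes Eqs. (17) and (18) agree to leading order. For homogeneous feedforward chains of range $R$, with couplings of either sign, we conclude that

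$$
\boxed{\ c_R=\log2-\frac{\pi^2}{4\log R}+O\!\left(\frac{\log\log R}{(\log R)^2}\right),\qquad R\to\infty.\ } \tag{19}
$$

The optimum is thus approached very slowly. The least range that brings $c$ within $\varepsilon$ of $\log 2$ is $\exp[(1+o(1))\,\pi^2/(4\varepsilon)]$ as $\varepsilon\to0$.

## 5. Changing environments and inhomogeneous couplings

We now restore the hidden environment of [3, 6]. Replace the noise in Eq. (2) by $\sqrt{2D(t)}\,\xi$, where $D$ is a stationary process independent of $\xi$, with $0<D_-\le D(t)\le D_+$. Given the history of $D$, the state is a centered Gaussian whose covariance lies between $D_-\Sigma$ and $D_+\Sigma$.

Conditioning lowers entropy, and Gaussians maximize it at fixed covariance. The entropy of any $n$ units therefore differs from its value at $D=1$ by an amount between $\frac n2\log D_-$ and $\frac n2\log D_+$. Using this for $n=1$ and $n=N$, the information $\tilde I_N$ in the changing environment satisfies

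$$
|\tilde I_N-I_N|\le\frac N2\log\frac{D_+}{D_-}.
$$

Equations (13), (16) and (19) hence hold unchanged, without any separation of timescales.

Homogeneity, on the other hand, cannot be dropped. Take a nearest-neighbor chain $x_0,\dots,x_n$ with coupling $g>1$. Add units $y_1,\dots,y_n$, with $y_k$ driven by $x_{k-1}$ through the same coupling. In the order $x_0,y_1,x_1,y_2,\dots$, this feedforward network has range two and period two.

Each $y_k-x_k$ has variance $2$, while $y_k$ has standard deviation $s_k=g^{k+o(k)}$. Listing the $y_k$ last in Eq. (4), with $N=2n+1$, gives

$$
\liminf_{n\to\infty}\frac{I_N}{N^2}\ge\frac18\log g,
$$

which is unbounded in $g$.

The order of the limits also matters. In Eq. (7), take $g_2=g_1^3$ and let $g_1\to\infty$. Then $x_1/g_1$ and $x_2/g_2$ converge in mean square to the same nondegenerate Gaussian variable, so $I_3\to\infty$. The bound in Eq. (16) applies when $N\to\infty$ at fixed couplings.

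## Conclusions and perspectives

The formula proposed in [6] is the exact supremum for nearest-neighbor feedforward chains, and its leading coefficient reflects the geometry of a half-plane. For homogeneous feedforward chains with fixed bounded couplings, longer links deform this half-plane, and Koebe's theorem determines how far they can do so. The information can approach $N^2$ bits to leading order, twice the value in [6], but the required range is exponential in the inverse of the remaining gap.

We have not treated long chains with feedback. There the first $N$ units no longer form a closed system, and Eq. (9) acquires boundary terms. Whether their quadratic coefficient has a finite supremum remains open. We also do not know whether nonnegative couplings achieve the rate in Eq. (19).

## Appendix. Results from function theory

**(A1) Koebe's theorem** [14, Ch. 2]. If $W\subsetneq\mathbb C$ is a simply connected domain containing $0$, then $r(W)\le4\operatorname{dist}(0,\partial W)$. Equality holds only when $W$ is the plane minus a radial half-line.

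**(A2) Mittag-Leffler summation** [15]. As $\alpha\downarrow0$, the sum $\sum_{j\ge0}z^j/\Gamma(1+\alpha j)$ converges to $1/(1-z)$, uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$.

**(A3) Grunsky's inequality** [14, Ch. 4]. Let $\Phi$ be the exterior map of a closed Jordan domain. Its Faber polynomial $T$ of degree $n$ is the polynomial part of $\Phi^n$ at infinity. Outside the domain,

$$
T=\Phi^n+\sum_{m\ge1}b_m\Phi^{-m},\qquad \sum_{m\ge1}m|b_m|^2\le n.
$$

**(A4) Ring domains** [16, Chs. I–II]. A ring conformally equivalent to $\{1<|z|<e^m\}$ has modulus $m$. The modulus $\mu(x)$ of $\mathbb D\setminus[0,x]$, for $0<x<1$, is decreasing and satisfies

$$
\mu(x)\,\mu\big(\sqrt{1-x^2}\big)=\frac{\pi^2}4,\qquad \mu(x)<\log\frac4x.
$$

If a closed Jordan domain $F$ with $0$ in its interior lies in a simply connected domain $W\subsetneq\mathbb C$, then

$$
\log r(W)\ge\log r(F)+\operatorname{mod}(W\setminus F).
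$$

This is Grötzsch's superadditivity of moduli, applied after removing a disk about $0$ whose radius tends to zero.
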